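\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\life}{\mathrm{life}}

\begin{document}

\title{Exact Clustering of Stable Data in One Pass}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ben-David and Reyzin~\cite{BR} show that once a $k$-median instance is $\alpha$-stable for $\alpha>2+\sqrt3$, any choice of one point per optimal cluster induces the optimal clustering. We ask how stable the data must be before $k$ points inducing the optimum can be picked out of a stream, in one pass and with little memory.

For deterministic algorithms and two clusters, the threshold is exactly $2+\sqrt2$. At this value a constant number of stored points suffices, and below it $n^{\Omega(1)}$ are necessary. For three or more clusters, no amount of center stability allows sublinear memory, but perturbation resilience does. We give a deterministic algorithm that solves $9$-perturbation resilient instances exactly while storing $O(k\log\Delta)$ points, where $\Delta$ is the aspect ratio. For randomized algorithms, we show that the resilience threshold is exactly $2$, for every $k\ge2$.
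\end{abstract}

\section{Introduction}

Clustering objectives are hard to optimize in the worst case, but data worth clustering is rarely the worst case. Bilu and Linial~\cite{BL} formalize this through \textbf{perturbation resilience}, which requires the optimum to survive any stretching of the distances by factors up to $\alpha$. For the $k$-median objective, Awasthi~et~al.~\cite{ABS} show that resilience implies \textbf{center stability}, meaning that every point is $\alpha$ times closer to its own center than to any other. The polynomial time algorithms of~\cite{ABS,BaL,AMM} use only this weaker property.

Ben-David and Reyzin~\cite{BR} bound the interesting range of $\alpha$ from both sides. Below $2$, center stable instances are NP-hard. Above $2+\sqrt3$, they satisfy \textbf{strict separation}, so that an arbitrary representative of each cluster classifies the data as well as the true center does. This suggests that very stable data could be clustered exactly while remembering almost none of it. In fact, the conference version of~\cite{BR} claimed a one-pass streaming result, which the final version withdraws as incorrect. To our knowledge, the amount of stability that one-pass recovery requires has not been studied since.

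\subsection{Our results}

We consider algorithms that read the points once, in an adversarial order, and output $k$ of them. Assigning each point of the stream to its nearest output must give exactly the optimal $k$-median clustering. We assume nothing about the cluster sizes.

In Section~\ref{sec:lb} we prove three lower bounds. For $\alpha<2+\sqrt2\approx3.41$, deterministic algorithms must store $n^{\Omega(1)}$ points, even on $\alpha$-perturbation resilient instances with two clusters (Theorem~\ref{thm:detlb}). For $\alpha<2$, randomized algorithms must store $\Omega(n)$ points (Theorem~\ref{thm:randlb}). If $k\ge3$ and the data is only center stable, then $\Omega(n)$ points are needed however large $\alpha$ is (Theorem~\ref{thm:cslb}).

An algorithm for general $k$ must therefore use more of resilience than center stability. In Section~\ref{sec:conseq} we isolate what is needed: in a resilient instance, splitting a cluster cannot save much more than it costs to merge two.

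In Section~\ref{sec:det} we give our deterministic algorithms. For $k=2$, storing $55$ points suffices at $\alpha=2+\sqrt2$, so this constant is sharp for both notions of stability (Theorem~\ref{thm:two}). For any $k$, storing $O(k\log\Delta)$ points yields a refinement of the optimum when the resilience exceeds $2+\sqrt3$ (Theorem~\ref{thm:refine}), and the optimum itself when the resilience is at least $9$ (Theorem~\ref{thm:exact}).

Finally, in Section~\ref{sec:rand} we show that a randomized algorithm solves $\alpha$-perturbation resilient instances for every $\alpha>2$ with $O(k^3\log k\log n)$ points (Theorem~\ref{thm:rand}). So for $2<\alpha<2+\sqrt2$, exact clustering in one pass with little memory is possible, but only with randomness. We do not determine the exact deterministic threshold for $k\ge3$.

\subsection{Previous work}

\subsubsection{Clustering stable data offline}

Polynomial time algorithms for $\alpha$-center stable instances are given by Awasthi~et~al.~\cite{ABS} for $\alpha=3$, by Balcan and Liang~\cite{BaL} for $\alpha=1+\sqrt2$, and by Angelidakis~et~al.~\cite{AMM} for $\alpha=2$. Agarwal~et~al.~\cite{ACMTW} obtain near-linear running times above $2+\sqrt3$ in low-dimensional Euclidean space. These exact algorithms all have access to the whole data set.

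We borrow two ideas from this literature. Comparing the cost of a clustering with the cost of deleting a center is the basis of weak deletion stability~\cite{ABS2}. Stretching all distances except those used by a candidate solution is a standard way to exploit resilience; see, e.g., Balcan~et~al.~\cite{BHW}.

\subsubsection{Clustering in a stream}

The closest work is that of Ackerman and Dasgupta~\cite{AD}, who study one-pass recovery under strict separation, a notion due to Balcan~et~al.~\cite{BBV}. They show that no deterministic algorithm with bounded memory recovers such a clustering for $k=3$. They also show that $2^{k-1}$ points suffice to induce a refinement of it, and that this many are needed in general. Together with~\cite{BR}, this gives a refinement with $2^{k-1}$ points for $\alpha>2+\sqrt3$. Under resilience, our results make the dependence on $k$ linear, at the price of a factor $\log\Delta$, and go on to exact recovery. The two goals, recovery and refinement, are taken from their paper.

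Without stability, the $k$-median cost can be approximated in one pass~\cite{GMMMO,COP,BFL}, but a good approximation may still misplace points. We use the coresets of Braverman~et~al.~\cite{BFL} in Section~\ref{sec:rand}. Deterministic algorithms are much weaker. Chang~\cite{Chang} shows that $n^{1+o(1)}$ distance queries cannot find a constant-factor approximate $1$-median, and Costa and Farokhnejad~\cite{CF} prove related bounds for general $k$. Theorem~\ref{thm:detlb} builds on the idea behind such bounds, that the points examined most can be declared outliers afterwards. It also follows from~\cite{Chang} that our deterministic algorithms must find the optimal partition without finding even approximately optimal centers.

\section{Notation and preliminaries}

An instance is a metric space $(S,d)$ on $n$ points, with an integer $k\ge2$. For $X\subseteq S$, let $d(p,X)=\min_{x\in X}d(p,x)$ and $\cost(X)=\sum_{p\in S}d(p,X)$. The \textbf{$k$-median objective} asks for $k$ centers in $S$ of least cost. Assigning points to their nearest optimal centers $c_1,\dots,c_k$ gives an optimal clustering $\cC=\{C_1,\dots,C_k\}$. For $p\in C_i$ we write $\rho(p)=d(p,c_i)$, and we let
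$$n_i=|C_i|,\qquad \Phi_i=\sum_{p\in C_i}\rho(p),\qquad D_i=\min_{j\ne i}d(c_i,c_j),\qquad W=\min_i n_iD_i .$$

\begin{definition}
An \textbf{$\alpha$-perturbation} of $d$ is a symmetric function $d'$, not necessarily a metric, with $d\le d'\le\alpha d$. An instance is \textbf{$\alpha$-perturbation resilient} if $\cC$ is the only optimal clustering under every $\alpha$-perturbation. It is \textbf{$\alpha$-center stable} if $\alpha\rho(p)<d(p,c_j)$ whenever $p\notin C_j$.
\end{definition}

Resilience implies center stability~\cite{ABS}, and each property implies the same property for smaller $\alpha$. A \textbf{$d'$-median} of $C_i$ is a point $z\in C_i$ minimizing $\sum_{p\in C_i}d'(p,z)$. In a resilient instance, any choice of one $d'$-median per cluster is optimal under $d'$. By uniqueness, each point is then strictly $d'$-closer to its own median than to the others.

A \textbf{one-pass algorithm storing $m$ points} sees $S$ in an arbitrary order. When a point arrives, the algorithm learns its distances to the stored points. It then keeps at most $m$ points, and the others are lost. It knows $n$, $k$ and $\alpha$. Our lower bounds allow it unlimited time and unlimited memory for anything other than points. Constants in our memory bounds may depend on $\alpha$.

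\begin{definition}
A set $X\subseteq S$ \textbf{respects} $\cC$ if, for every $p\in S$, each nearest point to $p$ in $X$ lies in the cluster of $p$. An algorithm \textbf{solves} an instance if it outputs $k$ stored points that respect $\cC$. A randomized algorithm must do so with probability at least $2/3$.
\end{definition}

A set that respects $\cC$ induces a refinement of $\cC$, and if it has $k$ points it induces $\cC$ itself. We will use the following inequalities. Parts (a)--(c) are standard~\cite{ABS,BaL}, and (e) is the bound of~\cite{BR} that gives strict separation.

\begin{lemma}\label{lem:geo}
In an $\alpha$-center stable instance with $\alpha>1$, let $p,p'\in C_i$ and $q\in C_j$, where $i\ne j$. Then
\begin{enumerate}
\item[(a)] $(\alpha-1)\rho(p)<d(p,q)$,
\item[(b)] $(\alpha-1)\rho(p)<D_i$,
\item[(c)] $d(p,q)>\frac{\alpha-1}{\alpha+1}\,d(c_i,c_j)$,
\item[(d)] $\alpha\, d(p,p')<d(p',q)+\frac{\alpha+1}{\alpha-1}\,d(p,q)$,
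\item[(e)] $d(p,p')<\frac{2\alpha}{(\alpha-1)^2}\,d(p,q)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\alpha\rho(p)<d(p,q)+\rho(q)$ and $\alpha\rho(q)<d(p,q)+\rho(p)$. The inequality with the larger left side gives (a) for both $p$ and $q$. Part (b) follows from $\alpha\rho(p)<\rho(p)+d(c_i,c_l)$ for all $l\ne i$. Part (c) follows from (a) and $d(c_i,c_j)\le\rho(p)+d(p,q)+\rho(q)$. For (d), apply (a) to the last term of
$$\alpha\, d(p,p')\le\alpha\rho(p)+\alpha\rho(p')<d(p,q)+d(p',q)+2\rho(q).$$
Substituting $d(p',q)\le d(p,p')+d(p,q)$ in (d) gives (e).
\end{proof}

\section{Lower bounds}\label{sec:lb}

In this section $k$ is fixed, and we prove each bound for the least $k$ in its statement. To increase $k$, append points that are sufficiently far from each other and from everything else. These are singleton clusters under every perturbation.

\subsection{Deterministic algorithms}

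The adversary will arrange that nearly all of a cluster lies close to its center, while every point the algorithm keeps lies on its boundary. Fix integers $L\ge2$ and $m\ge1$, and let $Y$ be a sequence of $N=(L^2m)^{L-1}$ points. For $0\le\ell<L$, cut $Y$ into consecutive \textbf{blocks of level $\ell$}, each of length $(L^2m)^\ell$. Let $U(x,y)$ be the lowest level at which $x$ and $y$ share a block. This is a metric with values below $L$. The next lemma is proved in Appendix~\ref{app:hide}.

\begin{lemma}\label{lem:hide}
Consider any run of an algorithm storing $m$ points in which the points of $Y$ arrive consecutively. There is a function $R:Y\to\{1,\dots,L\}$ such that
\begin{enumerate}
\item[(i)] $|R(x)-R(y)|\le U(x,y)$ for all $x,y$,
\item[(ii)] if $x$ is stored when $y$ arrives, then $U(x,y)\le R(x)$,
\item[(iii)] if $x$ is stored after all of $Y$ has been processed, then $R(x)=L$,
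\item[(iv)] at most $N/L$ points have $R(x)>1$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:detlb}
Let $k\ge2$ and $\alpha<2+\sqrt2$. A deterministic one-pass algorithm that solves all $\alpha$-perturbation resilient instances must store $n^{\Omega(1)}$ points. This holds even if it may output a set of any size that respects $\cC$.
\end{theorem}

\begin{proof}
Let $a=\sqrt2$, $b=1+\sqrt2$ and $\alpha_0=2+\sqrt2$, so that
$$\alpha_0=b+1=ab\qquad\text{and}\qquad \alpha_0a=2b .$$
Let $L$ be a large constant depending on $\alpha$, and let $\eta=1/L$. Given an algorithm storing $m$ points, we feed it three groups of points and report distances as follows.
\begin{enumerate}
\item First come $m+1$ points at mutual distance $b$. After this group, one of them, $p$, is not stored. Call the others $F$.
\item Next comes a copy $Y_1$ of $Y$, with internal distances $a\eta U$ and distance $a$ to $F$.
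\item Last comes a copy $Y_2$ of $Y$, with internal distances $\eta U$ and distance $2b-\eta$ to $F\cup Y_1$.
\end{enumerate}
Here $n=O(m^{L-1})$. We construct a metric that agrees with every distance the algorithm learned and on which it fails.

\emph{The metric.} Apply Lemma~\ref{lem:hide} to $Y_1$ and to $Y_2$. Define $r=a$ on $F$, $r=a\eta R$ on $Y_1$, $r=\eta R$ on $Y_2$, and $r(p)=1$. The distances listed above form a metric on $F\cup Y_1$, since $b\le2a$, and a metric on $Y_2$. By (i), $r$ is $1$-Lipschitz on each of these two spaces. Add an auxiliary point $o_1$ to the first space and $o_2$ to the second, join each point $x$ to its auxiliary point by an edge of length $r(x)$, and take shortest paths. The distance from $x$ to its auxiliary point is then $r(x)$, and a listed distance between $x$ and $y$ changes only if it exceeds $r(x)+r(y)$. By (ii) and $b\le2a$, no learned distance changes.

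Set $r(o_1)=r(o_2)=0$, and add $p$ to both spaces by
$$d(p,x)=1+r(x)\ \text{ for } x\in F\cup Y_1\cup\{o_1\},\qquad d(p,y)=\alpha_0-\eta-r(y)\ \text{ for } y\in Y_2\cup\{o_2\}.$$
The first extension attaches $p$ to $o_1$ by a unit edge, and gives $d(p,x)=b$ on $F$, as reported. The second is a metric because $r$ is $1$-Lipschitz, the space has diameter at most $1$, and the new distances exceed $1$. Now glue the two spaces at $p$ and truncate all distances at $2b-\eta$. Truncation affects only pairs on opposite sides of $p$.

By (iii), a point $x\in F\cup Y_1$ that is stored when $Y_2$ begins has $r(x)=a$. Its path through $p$ to any $y\in Y_2$ has length at least $b+(b-\eta)$, so $d(x,y)=2b-\eta$, as reported. The instance consists of $C_1=\{p\}\cup F\cup Y_1$ and $C_2=Y_2$, without the auxiliary points.

\emph{Resilience.} We claim that every $x\in C_i$ satisfies
\begin{equation}\label{eq:virtual}
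d(x,o_i)=r(x)\qquad\text{and}\qquad d(x,o_{3-i})\ge\alpha_0\max\{r(x),1\}-\eta .
\end{equation}
For $x=p$ this is the definition. The truncation is harmless, because $2b=\alpha_0a$ and $r\le a$. For $x\in Y_2$, we have $r(x)\le1$, and the path to $o_1$ has length $\alpha_0-\eta-r(x)+1\ge\alpha_0-\eta$. For $x\in F\cup Y_1$, the path to $o_2$ has length $r(x)+1+\alpha_0-\eta$, which suffices because $(\alpha_0-1)r(x)\le ab=\alpha_0$.

In this paragraph the implied constants are absolute. By (iv) and $m+1\le\eta N$, all but $O(\eta N)$ points have $r\le2\eta$. Taking one point with $r\le2\eta$ from each $Y_i$ gives a solution of cost $O(\eta N)$. So under any $\alpha$-perturbation $d'$, an optimal pair of centers has $d$-cost $O(\eta N)$. At least $N/2$ points are within $2\eta$ of each $o_i$, so one center is within $O(\eta)$ of $o_1$ and the other is within $O(\eta)$ of $o_2$. By~\eqref{eq:virtual}, a point $x\in C_i$ has $d'$-distance at most $\alpha r(x)+O(\eta)$ to the center near $o_i$, and at least $\alpha_0\max\{r(x),1\}-O(\eta)$ to the other. When $\eta$ is small compared with $\alpha_0-\alpha$, the first distance is smaller. Hence $\{C_1,C_2\}$ is the only optimum under $d'$.

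\emph{Failure.} By (iii), every point of $C_1$ stored at the end is at distance $b$ from $p$, and every stored point of $C_2$ is at distance $b-\eta$ from $p$. A set respecting $\cC$ must contain a point of $C_2$, but then $p$ is assigned to the wrong cluster.
\end{proof}

\subsection{Randomized algorithms}

\begin{theorem}\label{thm:randlb}
Let $k\ge2$ and $\alpha<2$. A randomized one-pass algorithm that solves all $\alpha$-perturbation resilient instances must store $\Omega(n)$ points.
\end{theorem}

\begin{proof}
Let $K=2+\lceil8/(2-\alpha)\rceil$. The stream consists of sets $A_1,A_2$ of size $N$, followed by sets $B_1,B_2$ of size $KN$. Choose $c_i\in A_i$ uniformly at random. Distances are $1$ within each $A_i$ and between $c_i$ and $B_i$, and all others are $2$.

Under any $\alpha$-perturbation, $\{c_1,c_2\}$ induces the clusters $A_i\cup B_i$, and each point pays at most $\alpha$. Compare this with a pair $X$ that omits, say, $c_1$. Each point of $B_1\setminus X$ pays at least $2-\alpha$ more, and no point of $B_2\setminus X$ pays less. The remaining points, at most $2N+2$ of them, save less than $2$ each. Since $(2-\alpha)(KN-2)\ge8N$, the pair $X$ is strictly worse, and the instance is resilient.

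The choice of $c_1,c_2$ is invisible until $B_1$ begins, so with probability at least $1-2m/N$ both are lost by then. In that case every point of $B_1\cup B_2$ outside the output is at distance $2$ from both output points, and the algorithm fails. Hence $m\ge N/3$.
\end{proof}

Next we show that center stability is of no use for three clusters. As in the lower bound of~\cite{AD}, two distant groups compete for the third center.

\begin{theorem}\label{thm:cslb}
Let $k\ge3$ and let $\alpha>1$ be arbitrary. A randomized one-pass algorithm that solves all $\alpha$-center stable instances must store $\Omega(n)$ points.
\end{theorem}

\begin{proof}
Let $M=\alpha+2$. The stream consists of two points $g,g'$, then a set $A$, then a set $B$, with $|A|=|B|=N\ge2$. Distances are $1$ within $A$ and within $B$, and $M$ between them. We set $d(g,g')=N(M-1)+1/2$, and place $g,g'$ at a common, sufficiently large distance from $A\cup B$.

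One center in each of $A$, $B$ and $\{g,g'\}$ costs $NM+N-3/2$. The centers $g$, $g'$ and one point of $A\cup B$ cost $NM+N-1$. All other choices cost more. So the optimum is $\{A,B,\{g,g'\}\}$. If we lower a single distance between $A$ and $B$ to $M-1$, we still have a metric, and the optimum becomes $\{A\cup B,\{g\},\{g'\}\}$, of cost $NM+N-2$. Both instances are $\alpha$-center stable, and no output solves both.

On the first instance, the algorithm learns at most $mN$ of the $N^2$ distances between $A$ and $B$. Some distance is thus learned with probability at most $m/N$. Lowering it changes the run with probability at most $m/N$, so $m/N\ge1/3$.
\end{proof}

\section{Consequences of resilience}\label{sec:conseq}

The instances of Theorem~\ref{thm:cslb} have a near tie between splitting one cluster and merging two others. Here we show how resilience rules this out. Define the \textbf{gain} of $z,z'\in C_i$ under $d'$ to be
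$$\min_{y\in C_i}\sum_{p\in C_i}d'(p,y)\;-\;\sum_{p\in C_i}\min\{d'(p,z),d'(p,z')\}.$$

\begin{lemma}\label{lem:gain}
In an $\alpha$-perturbation resilient instance, every gain under every $\alpha$-perturbation is at most $G=\frac{\alpha}{\alpha-1}W$.
\end{lemma}

\begin{proof}
The gain depends only on distances within $C_i$, so we may assume $d'=d$ elsewhere. Let $W=n_jD_j$. If $j=i$, the gain is at most $\alpha\Phi_i\le G$ by Lemma~\ref{lem:geo}(b).

Otherwise, use the centers $z,z'$ for $C_i$ and delete $c_j$. Let $d(c_j,c_l)=D_j$, and reassign $C_j$ to $c_l$ if $l\ne i$ and to $z$ if $l=i$. By Lemma~\ref{lem:geo}(b), the new center of $C_j$ is within $\frac{\alpha}{\alpha-1}D_j$ of $c_j$, so the reassignment costs at most $G$. Since $\cC$ is optimal under $d'$, the gain cannot exceed this.
\end{proof}

A cluster may be expensive and yet gain little from a second center under $d$. When $\alpha>2$, however, a suitable perturbation makes it worth splitting.

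\begin{lemma}\label{lem:cost}
In an $\alpha$-perturbation resilient instance with $\alpha>2$, every cluster has $\Phi_i\le 6G/(\alpha-2)$.
\end{lemma}

\begin{proof}
Assume $n_i\ge2$. Write $c=c_i$, $\rho_{\max}=\max_{p\in C_i}\rho(p)$, and $\rho(A)=\sum_{p\in A}\rho(p)$. Under $\alpha d$, the gain of $c$ and the point of $C_i$ farthest from it is at least $\alpha\rho_{\max}$. Hence $\alpha\rho_{\max}\le G$.

Let $z$ be the nearest point to $c$ in $C_i\setminus\{c\}$, so that $d(p,z)\le2\rho(p)$ for all $p\in C_i\setminus\{c\}$. Sort $C_i$ by decreasing $d(p,z)/\rho(p)$, which puts $c$ first and $z$ last. Let $A$ be the longest prefix with $\rho(A)\le\Phi_i/2$, and let $B=C_i\setminus A$. Then $c\in A$, $z\in B$, $\rho(A)\ge\Phi_i/2-\rho_{\max}$ and $\rho(B)\ge\Phi_i/2$. We also have $\sum_{p\in A}d(p,z)\ge\rho(A)$. This is clear if all the ratios in $A$ are at least $1$. Otherwise all the ratios in $B$ are below $1$, and it follows from $\sum_{p\in C_i}d(p,z)\ge\Phi_i$.

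Let $d'=d$ between $c$ and $A$ and between $z$ and $B$, and let $d'=\alpha d$ elsewhere. Together, $c$ and $z$ serve $C_i$ at cost at most $K=\rho(A)+\sum_{p\in B}d(p,z)\le2\Phi_i$. For a single center there are three cases.
\begin{itemize}
\item The center $c$ costs $\rho(A)+\alpha\rho(B)\ge K+(\alpha-2)\rho(B)$.
\item The center $z$ costs $\alpha\sum_{p\in A}d(p,z)+\sum_{p\in B}d(p,z)\ge K+(\alpha-1)\rho(A)$.
\item Any other center has one unstretched distance, of length at most $2\rho_{\max}$. It costs at least $\alpha\Phi_i-2\alpha\rho_{\max}\ge K+(\alpha-2)\Phi_i-2\alpha\rho_{\max}$.
\end{itemize}
So the gain of $c,z$ is at least $(\alpha-2)\Phi_i/2-2\alpha\rho_{\max}$, and Lemma~\ref{lem:gain} gives $(\alpha-2)\Phi_i/2\le3G$.
\end{proof}

\section{Deterministic algorithms}\label{sec:det}

\subsection{Two clusters}

We now match Theorem~\ref{thm:detlb}. Below $2+\sqrt3$, arbitrary representatives need not induce the optimum. We show that one representative can still be arbitrary, provided the other is at the right distance from it.

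Let $u$ be the first point of the stream, name the clusters so that $u\in C_1$, and put
$$h(p)=d(u,p),\qquad E=h(c_2),\qquad \gamma=3-\sqrt2\approx1.586 .$$

\begin{lemma}\label{lem:window}
In a $(2+\sqrt2)$-center stable instance with $k=2$, the following hold.
\begin{enumerate}
\item[(a)] Every $p\in C_1$ has $h(p)<E$, and every $p\in C_2$ has $E/\sqrt2<h(p)<\gamma E$.
\item[(b)] If $v\in C_2$ and $h(v)\le\gamma h(p)$, then $p\in C_2$ if and only if $d(p,v)<h(p)$.
\item[(c)] If $v\in C_2$ and $h(v)\ge E$, then every $p\in C_1$ has $d(p,v)>h(p)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\alpha=2+\sqrt2$ we have
$$\frac{\alpha}{\alpha-1}=\sqrt2,\qquad \frac{\alpha+1}{\alpha-1}=\alpha-\gamma,\qquad \frac2\alpha+\frac1{\alpha-1}=1 .$$
Stability at $u$ says that $\alpha\rho(u)<E$.

(a) If $p\in C_1$, then $\alpha h(p)\le\alpha\rho(p)+\alpha\rho(u)<h(p)+2E$, so $h(p)<E$. If $p\in C_2$, then $E\le h(p)+\rho(p)<\sqrt2\,h(p)$ by Lemma~\ref{lem:geo}(a). Moreover,
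$$\alpha(h(p)-E)\le\alpha\rho(p)<d(p,c_1)\le h(p)+E/\alpha,$$
so $h(p)<\frac{\alpha+1/\alpha}{\alpha-1}E<1.54E<\gamma E$.

(b) If $p\in C_2$, Lemma~\ref{lem:geo}(d) gives $\alpha\, d(p,v)<h(v)+(\alpha-\gamma)h(p)\le\alpha h(p)$. If $p\in C_1$, it gives
$$\alpha h(p)<h(v)+(\alpha-\gamma)d(p,v)\le\gamma h(p)+(\alpha-\gamma)d(p,v),$$
and so $h(p)<d(p,v)$.

(c) Suppose $d(p,v)\le h(p)$. Then $\alpha\rho(u)<E\le h(v)\le2h(p)$, and $(\alpha-1)\rho(p)<h(p)$ by Lemma~\ref{lem:geo}(a). This yields the contradiction
\[
h(p)\le\rho(u)+\rho(p)<\left(\frac2\alpha+\frac1{\alpha-1}\right)h(p)=h(p).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:two}
A deterministic one-pass algorithm storing $55$ points solves all $(2+\sqrt2)$-center stable instances with $k=2$.
\end{theorem}

\begin{proof}
Let $\ell=\min_{p\in C_2}h(p)$. By Lemma~\ref{lem:window}, the pair $\{u,v\}$ respects $\cC$ whenever
\begin{equation}\label{eq:window}
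E\le h(v)\le\gamma\ell .
\end{equation}
We find such a $v$ without knowing $E$ or $\ell$.

The algorithm stores $u$, and places each later point $p$ in bucket $\lfloor\log_{1.05}h(p)\rfloor$. It retains only the highest bucket reached so far and the $17$ indices below it. In each bucket it stores a point of largest $h$, and also a pair. The pair starts as the first two arrivals in the bucket. On each further arrival, it becomes the farthest pair among the three points. This makes at most $1+18\cdot3=55$ points.

By Lemma~\ref{lem:window}(a) and $\sqrt2\gamma<1.05^{17}$, no bucket receiving a point of $C_2$ is ever dropped. Such a bucket also keeps a point of $C_2$ in its pair. Indeed, if $p,p'$ lie in one cluster and $q$ in the other, Lemma~\ref{lem:geo}(a) gives
$$d(p,p')\le\rho(p)+\rho(p')<\max\{d(p,q),d(p',q)\},$$
so the farthest pair meets both clusters.

After the pass, mark a stored point of largest $h$, which lies in $C_2$. Then repeatedly mark any stored $p$ for which some marked $x$ has $h(x)\le\gamma h(p)$ and $d(p,x)<h(p)$. By Lemma~\ref{lem:window}(b), only points of $C_2$ are marked. To see that all stored points of $C_2$ are marked, let $x^*$ be the point of largest $h$ in the bucket of $c_2$. Then $E\le h(x^*)<1.05E$, so $x^*\in C_2$. It is marked, because the first marked point has $h<\gamma E$. And since
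$$h(x^*)<1.05\sqrt2\,\ell<1.5\ell ,$$
the point $x^*$ causes every stored point of $C_2$ to be marked.

The least value $\ell'$ of $h$ on the marked points therefore satisfies $\ell\le\ell'<1.05\ell$. Let $v$ be a stored point of largest $h$ subject to $h(v)\le1.5\ell'$. The point $x^*$ is a candidate, so $h(v)\ge E$. Also $h(v)<1.575\ell<\gamma\ell$. This proves~\eqref{eq:window}.
\end{proof}

\subsection{Any number of clusters}

In this subsection, the algorithm knows a bound $\Delta\ge2$ such that all nonzero distances lie in $[1,\Delta]$. Let $\alpha>2+\sqrt3$, and fix $\beta\in(1,2]$ with $\beta^2\le(\alpha-1)^2/(2\alpha)$. Put
$$t=2+\log_\beta3,\qquad m=k+\left\lceil\frac{2304\,kt}{\beta-1}\right\rceil .$$
A \textbf{scale} is a power of $\beta$ in $[\beta^{-2},\Delta]$. For each scale $s$ we run a metric version of the frequent items algorithm of Misra and Gries~\cite{MG}. It keeps a list of at most $m$ points with counters, and processes an arriving point $p$ as follows.
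\begin{enumerate}
\item If some listed point is within $\beta s$ of $p$, let $r$ be the \emph{oldest} such point. If $d(p,r)\le s$, add $1$ to the counter of $r$ and say that $p$ \textbf{supports} $r$. If $d(p,r)>s$, do nothing.
\item If no listed point is within $\beta s$ of $p$, add $p$ to the list with counter $1$, and say that $p$ supports itself.
\item If the list now has $m+1$ points, subtract $1$ from every counter and drop the points whose counters reach $0$. We call this a \textbf{round}.
\end{enumerate}
The preference for the oldest point, together with the gap between $s$ and $\beta s$, stops one dense cluster from keeping many of its outliers in the list. Let $T$ be the union of the final lists.

\begin{theorem}\label{thm:refine}
For $\alpha>2+\sqrt3$, this algorithm stores $O(k\log\Delta)$ points. On an $\alpha$-perturbation resilient instance, $T$ respects $\cC$. Moreover, for each $j$, at most $n_j/16$ points of $C_j$ arrive before the oldest point of $T\cap C_j$.
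\end{theorem}

\begin{proof}
There are $O(\log\Delta)$ lists of $O(k)$ points each. We first bound the number of rounds at a scale $s$. Call $p$ \emph{central} if $\rho(p)\le(\beta-1)s/2$. Since $\alpha\ge3$, Lemma~\ref{lem:cost} gives $\sum_i\Phi_i\le9kW$. So at most $18kW/((\beta-1)s)$ points are not central.

For each $i$, at any time, at most one listed point has been supported by a central point of $C_i$. Suppose instead that $r$ and a younger $r'$ are both listed, and were supported by central points $p,p'\in C_i$, respectively. Then $r$ was listed when $p'$ arrived, and
$$d(p',r)\le d(p',p)+d(p,r)\le(\beta-1)s+s=\beta s .$$
So $p'$ could not have supported $r'$.

Each round therefore decrements at least $m+1-k$ counters that have so far been supported only by non-central points. Each such point contributes at most one unit, so the number of rounds at scale $s$ is at most
\begin{equation}\label{eq:rounds}
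\frac{18kW}{(\beta-1)\,s\,(m+1-k)}\le\frac{W}{128\,ts}.
\end{equation}

Now fix $j$. For $p\in C_j$, let $\out(p)=d(p,S\setminus C_j)$, and let $s(p)$ be the scale with $\beta s(p)<\out(p)\le\beta^2s(p)$. By Lemma~\ref{lem:geo}(b,c), we have $D_j/2<\out(p)<3D_j/2$. So the points of $C_j$ use at most $t$ scales, each at least $D_j/8$. By~\eqref{eq:rounds} and $W\le n_jD_j$, each of these scales has at most $n_j/(16t)$ rounds.

Fix one of these scales $s$, and let $P=\{p\in C_j:s(p)=s\}$. For $p\in P$, all of $C_j$ is within $s$ of $p$ by Lemma~\ref{lem:geo}(e), and no other point is within $\beta s$. Hence $p$ supports the oldest listed member of $C_j$, or itself if there is none. Suppose a point is supported by $w\ge1$ members of $P$ and is later dropped. From the first of these supports until it is dropped, it is the oldest listed member of $C_j$, and this period contains at least $w$ rounds. The periods of different points share no round. So at most $n_j/(16t)$ members of $P$ support a point that is later dropped.

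Summing over the scales, all but $n_j/16$ points of $C_j$ support a point of $T\cap C_j$, and so arrive no earlier than it. In particular $T$ meets every cluster, and by Lemma~\ref{lem:geo}(e) it respects $\cC$.
\end{proof}

It remains to select one point of $T$ from each cluster. The points of $T$ may be very poor centers, so we do not compare their costs. We instead test whether two of them each have many points nearby.

\begin{theorem}\label{thm:exact}
A deterministic one-pass algorithm solves all $9$-perturbation resilient instances in polynomial time, storing $O(k\log\Delta)$ points and $O(k\log^2\Delta)$ counters.
\end{theorem}

\begin{proof}
Run the algorithm above with $\alpha=9$. For each stored point $r$ and each power $x$ of $16/15$ in $[1/4,\Delta]$, also count the number $N_r(x)$ of points within $x$ of $r$ that arrive no earlier than $r$. For distinct $u,r\in T$ at distance $\delta$, let $x$ be the power of $16/15$ with $\frac9{32}\delta\le x<\frac3{10}\delta$, and define
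$$\val(u,r)=\delta\cdot\min\{N_u(x),N_r(x)\}.$$
Call the oldest point of $T\cap C_i$ the \emph{anchor} of $C_i$.

\emph{Any two anchors have $\val(u,r)>3W/4$.} Let $u$ be the anchor of $C_i$. By Lemma~\ref{lem:geo}(e), all of $C_i$ is within $\frac9{32}\delta$ of $u$, so Theorem~\ref{thm:refine} gives $N_u(x)\ge\frac{15}{16}n_i$. By Lemma~\ref{lem:geo}(c), $\delta>\frac45D_i$. Hence $\delta N_u(x)>\frac34W$, and the same holds for $r$.

\emph{Any two points of $T\cap C_i$ have $\val(u,r)\le3W/4$.} Let $A$ and $B$ be the balls in $S$ of radius $0.3\delta$ around $u$ and $r$. By Lemma~\ref{lem:geo}(e), both lie in $C_i$. Let $d'=d$ within $A$ and within $B$, and $d'=9d$ elsewhere. Let $z$ be a $d'$-median of $C_i$. By symmetry we may assume $d(z,r)\ge\delta/2$. Then $z\notin B$, and each $p\in B$ has $d'(p,z)\ge9(0.2\delta)$ and $d'(p,r)\le0.3\delta$. The gain of $z,r$ is thus at least $1.5\delta|B|\ge1.5\,\val(u,r)$. By Lemma~\ref{lem:gain} it is at most $9W/8$, which proves the claim.

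Given a threshold $\lambda$, scan $T$ from oldest to youngest, and select $r$ if $\val(u,r)\ge\lambda$ for every $u$ already selected. Let $\lambda^*$ be the least value of a pair of anchors. At $\lambda=\lambda^*$, induction along the scan shows that exactly the anchors are selected, since every other point is rejected by its own anchor. At any $\lambda\ge\lambda^*$, at most one point per cluster is selected.

The algorithm tries the value of each pair as a threshold, and uses the largest one that selects at least $k$ points. This gives exactly one point from each cluster, and such a set respects $\cC$ by Lemma~\ref{lem:geo}(e).
\end{proof}

\section{Randomized algorithms}\label{sec:rand}

A randomized algorithm can store typical points of each cluster, which is what the adversary of Theorem~\ref{thm:detlb} prevents. In this section the instance is $\alpha$-perturbation resilient with $\alpha=2+2\epsilon$, where we may assume $0<\epsilon\le1/2$. Lemmas~\ref{lem:cost} and~\ref{lem:geo}(c) give
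\begin{equation}\label{eq:basic}
\Phi_i\le6W/\epsilon,\qquad\text{and}\qquad d(p,q)>d(c_i,c_j)/3\ \text{ for } p\in C_i,\ q\in C_j,\ i\ne j .
\end{equation}
Let $f_i(q)=\sum_{p\in C_i}d(p,q)$. Call $q\in C_i$ \textbf{good} if it is among the $\lceil\epsilon n_i/6\rceil$ points of $C_i$ with smallest $f_i$. The next lemma is proved in Appendix~\ref{app:sample}.

\begin{lemma}\label{lem:sample}
A one-pass algorithm storing $O(k\log^3k)$ points finds a set $T$ that, with probability at least $9/10$, contains a good point of every cluster.
\end{lemma}

\begin{lemma}\label{lem:good}
Let $q,z\in C_i$ with $q$ good, let $x\in S\setminus\{z\}$, and let $K=\sum_{p\in C_i\setminus\{x\}}d(p,z)$. Then $f_i(q)\le f_i(z)+(1+\epsilon/2)K$.
\end{lemma}

\begin{proof}
Assume $n_i\ge2$, and let $n'=|C_i\setminus\{x\}|\ge n_i-1\ge n_i/2$. By the triangle inequality, every $y\in C_i$ has $f_i(y)\le f_i(z)+(n_i-2)d(y,z)$. By Markov's inequality, at least $\frac{\epsilon}{2+\epsilon}n'\ge\epsilon n_i/6$ points $y\in C_i\setminus\{x\}$ have $n'd(y,z)\le(1+\epsilon/2)K$. These points satisfy the claimed bound, and hence so does every good point.
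\end{proof}

We also use the following result of Braverman~et~al.~\cite[Theorem~3.1]{BFL}. There is a one-pass algorithm storing $O(\delta^{-2}k\log k\log n)$ points that, with probability at least $9/10$, produces a \textbf{$\delta$-coreset}. This is a weighted subset of $S$ on which every set $X$ of $k$ centers has weighted cost within a factor $1\pm\delta$ of $\cost(X)$.

\begin{theorem}\label{thm:rand}
For every $\alpha>2$, a randomized one-pass algorithm storing $O(k^3\log k\log n)$ points solves all $\alpha$-perturbation resilient instances.
\end{theorem}

\begin{proof}
In parallel, compute the set $T$ of Lemma~\ref{lem:sample} and a $\delta$-coreset with $\delta=\epsilon^3/(30000k)$. Output the set $X$ of $k$ points of $T$ that is cheapest on the coreset. We show that $X$ respects $\cC$ whenever both subroutines succeed.

Let $b_i=\min_{q\in T\cap C_i}f_i(q)$. Lemma~\ref{lem:good} with $z=c_i$ gives $b_i\le3\Phi_i\le18W/\epsilon$. Therefore
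\begin{equation}\label{eq:near}
\cost(X)\le(1+3\delta)\sum_ib_i\le\sum_ib_i+\xi,\qquad\text{where }\xi=\epsilon^2W/540 .
\end{equation}

For each $p$, fix a nearest point $\pi(p)\in X$. Let $d'=d$ on the pairs $\{p,\pi(p)\}$, and $d'=(2+\epsilon)d$ elsewhere. Let $z_i$ be a $d'$-median of $C_i$, chosen in $X$ if possible, and write its $d'$-cost on $C_i$ as $b_i+e_i$. The $z_i$ are optimal under $d'$, and the cost of $X$ is unchanged, so~\eqref{eq:near} gives $\sum_ie_i\le\xi$. Let $g_i=d(z_i,X)$ and $P_i=\sum_{p\in C_i}d(p,X)$. We claim that
\begin{equation}\label{eq:claim}
e_i\ge0\qquad\text{and}\qquad P_i-b_i\ge n_ig_i/3-8e_i/\epsilon .
\end{equation}

Suppose first that $z_i\in X$, so $g_i=0$. Let $H$ be the sum of $d(p,z_i)$ over the $p\in C_i$ with $\pi(p)\ne z_i$. Then $b_i+e_i=f_i(z_i)+(1+\epsilon)H$ and $f_i(z_i)\ge b_i$, so $e_i\ge H$. Hence $P_i\ge f_i(z_i)-H\ge b_i-e_i$, which gives~\eqref{eq:claim}.

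Suppose next that $z_i\notin X$. Let $x=\pi(z_i)$, let $K=\sum_{p\in C_i\setminus\{x\}}d(p,z_i)$, and let $J$ be $1$ if $x\in C_i$ and $0$ otherwise. The only unstretched pair at $z_i$ is $\{z_i,x\}$, so $b_i+e_i=Jg_i+(2+\epsilon)K$. Lemma~\ref{lem:good} gives $b_i\le Jg_i+(2+\epsilon/2)K$, and so $e_i\ge\epsilon K/2$. Summing $d(p,X)\ge g_i-d(p,z_i)$ over $C_i\setminus\{x\}$ gives $P_i\ge(n_i-J)g_i-K$. Hence
$$P_i-b_i\ge(n_i-2J)g_i-4K\ge(n_i-2J)g_i-8e_i/\epsilon .$$
If $J=1$ then $n_i\ge3$, since otherwise $C_i=\{z_i,x\}$ and $x\in X$ would also be a $d'$-median. So $n_i-2J\ge n_i/3$, and~\eqref{eq:claim} holds.

Summing~\eqref{eq:claim} over $i$ and using~\eqref{eq:near}, we get $\sum_in_ig_i\le27\xi/\epsilon=\epsilon W/20$. Thus $g_i\le\epsilon D_i/20$ for every $i$.

Finally, let $d''=\frac{\alpha}{2+\epsilon}d'$ within clusters and $d''=d$ between clusters. This is an $\alpha$-perturbation, and the $z_i$ are $d''$-medians. So $\frac{\alpha}{2+\epsilon}d(p,z_i)<d(p,z_j)$ for $p\in C_i$ and $j\ne i$. With~\eqref{eq:basic} and $\alpha\le3$, this gives
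$$d(p,z_j)-d(p,z_i)>\frac{\epsilon}{\alpha}\,d(p,z_j)>\frac{\epsilon}{9}\,d(c_i,c_j)>g_i+g_j .$$
Hence every $p\in C_i$ is strictly closer to $\pi(z_i)$ than to any $\pi(z_j)$ with $j\ne i$. The points $\pi(z_i)$ are therefore distinct, they make up $X$, and they induce $\cC$.
\end{proof}

\section{Discussion}

Strict separation turns out not to mark the boundary for one-pass clustering. For two clusters it is more than is needed, and for three it is not enough. Our results also distinguish center stability from perturbation resilience in the range of $\alpha$ where, offline, the same algorithms handle both.

Several questions remain. For $k\ge3$, we have only placed the deterministic threshold between $2+\sqrt2$ and $9$, or between $2+\sqrt2$ and $2+\sqrt3$ if a refinement is acceptable. We do not know whether the factor $\log\Delta$ can be removed. Lastly, Theorem~\ref{thm:rand} is a statement about memory: its final step searches over all $k$-subsets of $T$, and it would be good to make this step efficient.

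\appendix

\section{Hiding a center}\label{app:hide}

\begin{proof}[Proof of Lemma~\ref{lem:hide}]
Say that $x$ \emph{survives level $\ell$} if it is still stored after the last point of its level-$\ell$ block has been processed. A point that survives a level survives all lower levels. Let $\life(x)$ be the least $\ell\in\{1,\dots,L-1\}$ that $x$ does not survive, or $L$ if there is none. Define
$$R(y)=\max_{x\in Y}\,\bigl(\life(x)-U(x,y)\bigr).$$
Then $1\le\life(y)\le R(y)\le L$, which gives (iii). The triangle inequality for $U$ gives (i).

For (ii), let $\ell=U(x,y)$, where we may assume $\ell\ge2$. The level-$(\ell-1)$ block of $x$ ended before $y$ arrived, so $x$ survived that level. Hence $R(x)\ge\life(x)\ge\ell$.

For (iv), suppose $R(y)\ge2$. Then for some $x$ and $\ell=U(x,y)\le L-2$, we have $\life(x)\ge\ell+2$. So the level-$\ell$ block of $y$ contains a point surviving level $\ell+1$. A block of level $\ell+1$ has at most $m$ such survivors, so at most $m$ of its $L^2m$ sub-blocks contain one. Each value of $\ell$ thus accounts for at most $N/L^2$ points $y$, and there are fewer than $L$ values.
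\end{proof}

\section{Sampling from unknown clusters}\label{app:sample}

The sampler below is the closest-pair rule studied in~\cite{AD}, with distances divided by random priorities. Its analysis is in the spirit of Meyerson's online facility location algorithm~\cite{Mey}.

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
Fix $\theta\in(0,1)$, and let $M=\ln(2k/\theta)$ and $m=k+\lceil72kM/(\epsilon\theta)\rceil$. Give each arriving point $p$ an independent exponential variable $\tau_p$ of mean $1$, and store it. Whenever $m+1$ points are held, find the pair minimizing the score $d(p,q)/\max\{\tau_p,\tau_q\}$, and discard its member with the larger $\tau$.

The \emph{leader} of $C_j$ is its point with smallest $\tau$, which is a uniformly random point of $C_j$. We show that with probability at least $1-\theta$, no leader is discarded. Put $\lambda=W/(3M)$, and call $p$ \emph{exceptional} if $\lambda\tau_p\le2\rho(p)$. By~\eqref{eq:basic}, the expected number of exceptional points is at most $2\sum_i\Phi_i/\lambda\le36kM/\epsilon$. Also, the leader of $C_j$ has $\tau>M/n_j$ with probability $e^{-M}$. So with probability at least $1-\theta$, there are at most $m-k$ exceptional points, and for each $j$ the leader of $C_j$ has $\tau\le M/n_j$.

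Assume this, and suppose that the leader of $C_j$ is discarded. Its partner in the minimizing pair has smaller $\tau$, and so lies in another cluster. By~\eqref{eq:basic}, the score of this pair is at least $n_jD_j/(3M)\ge\lambda$. Then all pairs among the $m+1$ points have score at least $\lambda$. In each cluster meeting these points, let $q$ be the one of least $\rho$. Every other held point $p$ of that cluster has $2\rho(p)\ge d(p,q)\ge\lambda\tau_p$. This gives at least $m+1-k$ exceptional points, a contradiction.

Now run $Q=\lceil(6/\epsilon)\ln(20k)\rceil$ independent copies with $\theta=1/(20Q)$, and let $T$ be the union of their final sets. The probability that some copy discards a leader is at most $1/20$. The probability that some cluster has no good leader in any copy is at most $k(1-\epsilon/6)^Q\le1/20$. For fixed $\epsilon$, the copies store $Qm=O(k\log^3k)$ points in total.
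\end{proof}

\end{document}
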